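# Global Minimax Rates for Replicated Block Models near Nonidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a stochastic block model from $n$ independent networks on $M$ vertices each, without separation, rank or genericity conditions. With $K$ blocks and unknown proportions bounded below, the minimax squared error of the connection probabilities is bounded above and below by rates of the form $\min\{M^{-1},n^{-1/k}\}$, where $k=K^{2+o(1)}$. The bounds hold for every $n$ and every $M$ above a threshold polynomial in $K$. Thus the identification order is nearly quadratic in $K$, and $M^{K^{2+o(1)}}$ networks are necessary and sufficient to improve on the rate of one network. For $h$-uniform hypergraphs the corresponding rate is $\min\{M^{1-h},n^{-1/k}\}$ with $k=K^{h+o(1)}$. The upper bound rests on a moment comparison inequality for randomly relabelled arrays, which stays uniform when entries collide at arbitrarily many different scales.

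## 1. Introduction

A block model is easy to estimate when its blocks are well separated. When they are not, different connection probabilities can produce almost the same network distribution, and the worst-case rate depends on how closely these distributions can agree.

Yang and Wu [19] measure this agreement by an identification order $k$, which corresponds to squared risk $n^{-1/k}$. They obtain $k=6$ for a particular three-block family observed through independent networks of fixed size. That family has one unidentified coordinate, and they leave vector-valued unidentified parameters and growing networks open. We ask for the order of the entire $K$-block model, and for its effect on the risk as the networks grow.

For univariate mixtures with $K$ components, the order is $2K-1$ [10]. We show that observations on pairs raise it to $K^{2+o(1)}$, and observations on $h$-tuples to $K^{h+o(1)}$. Let $\mathcal R_{n,M}$ be the minimax squared error for the connection probabilities of an $h$-uniform block model; ordinary graphs have $h=2$. For $K$ large in terms of $h$, all $n\ge1$ and all $M\ge C_hK^h\log^3K$, we prove
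$$
\min\{M^{1-h},\,n^{-C_h/K^h}\}\ \lesssim\ \mathcal R_{n,M}\ \lesssim\ \min\{M^{1-h},\,n^{-1/(C_hK^h\log^3K)}\}.
$$

The upper bound is the main difficulty. Exact identification by polynomials of low degree does not give a small Hölder exponent. For example, the quadratic map
$$
(x_2-x_1^2,\ \ldots,\ x_j-x_{j-1}^2,\ x_j^2)
$$
vanishes only at zero, yet has size $t^{2^j}$ at $(t,t^2,\ldots,t^{2^{j-1}})$. A block model has of order $K^h$ entries, whose differences may lie on many scales. We control one change of scale by an algebraic degree bound, and show that the costs of successive changes add.

### 1.1 Relation to existing work

Heinrich and Kahn [10] determine the minimax rate for univariate finite mixtures. Wu and Yang [18] obtain it for Gaussian mixtures from a moment comparison inequality. Theorem 4.1 plays that role for arrays.

Block models are identified under genericity or rank conditions in [1, 3, 5], and Jochmans [12] estimates them from many small networks under a rank condition. These conditions exclude the degenerations studied here. Single-network graphon rates appear in [8, 13], and our single-network estimator uses their familiar exhaustive search over labels. Le Minh [14] studies how many networks are needed in a two-community contextual model.

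Lovász and Sós [16] prove that finitely many subgraph densities determine every step graphon. Grzesik, Král' and Pikhurko [9] show that $4K^2-K$ vertices suffice. Hordan et al. [11] bound the degrees of invariants separating point clouds and weighted graphs, and Dharmawan and Chin [6] construct latent block models with matching small motifs. Our upper bound needs, beyond exact separation, a uniform stability exponent. Balanov, Bendory and Edidin [2] identify stability as the additional condition required in weak-signal models.

Several tools are borrowed:

- The rank bound in Lemma 4.2 is of the connection-matrix type of [7].
- Counting independent monomials is the standard leading-monomial argument, related in spirit to Müller's reconstruction bound [17].
- Replacing repeated edges by paths is standard in graph limit theory [15].
- The lower bound starts from the classical fact that invariants of a rotation of order $N$ detect its phase only at degree $N$.

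### 1.2 Paper outline and notation

Section 2 states the risk bounds and the estimator. Section 3 constructs the difficult models, and Section 4 develops the moment comparison. Section 5 describes what remains open. The Supplement contains the proofs.

**Notation.** Write $[K]=\{1,\ldots,K\}$. The constant $C_h$ depends only on $h$. Other constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $h$, $K$ and the lower bound $w_0$ on the proportions. They do not depend on $n$, $M$ or the parameter unless a subscript says so. Terms $o(1)$ in exponents refer to $K\to\infty$ with $h$ fixed. For an array $G$ and a map $y$, put
$$
(G\circ y)(i_1,\ldots,i_h)=G(y_{i_1},\ldots,y_{i_h}).
$$

## 2. Identification orders and minimax risk

### 2.1 Model settings

Fix $h,K\ge2$ and $0<w_0\le1/K$. The parameter space $\Xi$ consists of pairs $\xi=(B,w)$, where $B:[K]^h\to[0,1]$ is symmetric and $w$ is a probability vector with all entries at least $w_0$.

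To generate a network, draw labels $Z_1,\ldots,Z_M$ independently from $w$. Given the labels, draw independently
$$
A_{\{i_1,\ldots,i_h\}}\sim\operatorname{Bernoulli}\{B(Z_{i_1},\ldots,Z_{i_h})\}
$$
for all $h$-element subsets of $[M]$. We observe $n$ independent copies of $A$, whose law is denoted by $P^M_\xi$. The labels are unobserved and are redrawn for each copy.

The loss must allow blocks to be relabelled and coincident blocks to be merged. A *correspondence* is a set $R\subseteq[K]^2$ whose two projections are onto. Define
$$
\operatorname{dis}(R)=\max_{(a_1,a_1'),\ldots,(a_h,a_h')\in R}|B(a_1,\ldots,a_h)-B'(a_1',\ldots,a_h')|,
\qquad
\mathsf d(B,B')=\min_R\operatorname{dis}(R).
$$
If any two blocks of $B$ differ in some entry by more than $2\mathsf d(B,B')$, the minimizing correspondence is a permutation.

We also consider the edge contrast $\tau(B)=\max B-\min B$, which satisfies $|\tau(B)-\tau(B')|\le2\mathsf d(B,B')$. In the family of [19], it is the absolute value of their target. The two risks are
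$$
\mathcal R_{n,M}=\inf_{\widehat B}\sup_{\xi\in\Xi}\mathbb E_\xi\,\mathsf d(\widehat B,B)^2,
\qquad
\mathcal R^\tau_{n,M}=\inf_{\widehat\tau}\sup_{\xi\in\Xi}\mathbb E_\xi\{\widehat\tau-\tau(B)\}^2 .
$$

### 2.2 The main theorems

Put
$$
\ell=\log_2(2K),\qquad D=\lfloor16hK^h\ell^3\rfloor,\qquad k_+=(8h+4)D,\qquad M_0=K+2h^2D.
$$
A *motif* is a set $F$ of $h$-element sets, and its density is $\mathbb E_\xi\prod_{e\in F}A_e$. Let $\Psi(\xi)$ be the vector of densities of all motifs on $[M_0]$.

**Theorem 2.1 (Global inverse inequality).** For all $\xi=(B,w)$ and $\xi'=(B',w')$ in $\Xi$,
$$
\mathsf d(B,B')^{k_+}\lesssim\|\Psi(\xi)-\Psi(\xi')\|_2 .
$$

This holds at every singularity of the model. To state the matching lower bound, let $N$ be the largest product of $h$ pairwise coprime integers $p_1,\ldots,p_h\ge6$ with sum at most $K$. Statements involving $N$ assume that such integers exist; for graphs this means $K\ge13$. The prime number theorem and the arithmetic–geometric mean inequality give $N\sim(K/h)^h$.

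**Theorem 2.2 (Global minimax risk).** For all $n\ge1$ and $M\ge M_0$,
$$
\min\{M^{1-h},n^{-3/N}\}\ \lesssim\ \mathcal R^\tau_{n,M}\ \le\ 4\mathcal R_{n,M}\ \lesssim\ \min\{M^{1-h},n^{-1/k_+}\}.
$$
The lower bound holds for every $M\ge h$. For fixed $M$, one also has $\mathcal R^\tau_{n,M}\ge c_Mn^{-1/N}$.

Up to a polylogarithmic factor in the exponent, estimating the whole array is therefore no harder than estimating its range.

We recall two orders from [19]. The *contact order* $k_{\mathrm C}$ is the supremum of integers $j$ for which, at every small $v$, some pair of parameters has target gap at least $cv$ and Kullback–Leibler divergence at most $Cv^{2j}$. The *inverse order* $k_{\mathrm I}$ is the least $j$ for which $|\tau-\tau'|^j\lesssim\|\Psi-\Psi'\|_2$ throughout $\Xi$.

**Corollary 2.3 (Orders and the value of replication).**

1. For fixed $M\ge M_0$ and the target $\tau$, we have $N\le k_{\mathrm C}\le k_{\mathrm I}\le k_+$. Both orders are $K^{h+o(1)}$.
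2. Let $M\to\infty$. If $n\le M^{(h-1)N/3}$, then $\mathcal R_{n,M}\asymp\mathcal R_{1,M}\asymp M^{1-h}$. If $n/M^{(h-1)k_+}\to\infty$, then $\mathcal R_{n,M}=o(\mathcal R_{1,M})$.

So far the proportions have been a nuisance parameter. To include them in the target, define
$$
\overline{\mathsf d}(\xi,\xi')=\min_{R,\,\omega}\max\{\operatorname{dis}(R),\ \omega(R^c)\},
$$
where $\omega$ ranges over couplings of $w$ and $w'$.

**Theorem 2.4 (The full parameter).** Put $\bar k=(8h+4)(D+4K^3)$. For every fixed $M\ge C_h\bar k$,
$$
c_Mn^{-1/N}\ \le\ \inf_{\widehat\xi}\sup_{\xi\in\Xi}\mathbb E_\xi\,\overline{\mathsf d}(\widehat\xi,\xi)^2\ \lesssim\ n^{-1/\bar k}.
$$

For $h\ge3$, the full parameter thus also has order $K^{h+o(1)}$.

### 2.3 An attaining estimator

Let $\widehat\Psi_n$ average the motif indicators on the first $M_0$ vertices over the $n$ networks. The motif estimator is
$$
\widehat\xi\in\operatorname*{arg\,min}_{\zeta\in\Xi}\|\widehat\Psi_n-\Psi(\zeta)\|_2. \tag{1}
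$$

For an array $X$ on $[M]^h$, let $\|X\|_\square$ be the maximum, over $S_1,\ldots,S_h\subseteq[M]$, of the absolute value of the sum of $X$ over tuples in $S_1\times\cdots\times S_h$ with distinct entries. Let $\mathcal Z$ consist of the labellings in which every block has at least $w_0M/2$ vertices. The single-network estimator is
$$
(\widetilde B,\widetilde z)\in\operatorname*{arg\,min}_{B,\ z\in\mathcal Z}\|A^{(1)}-B\circ z\|_\square. \tag{2}
$$

The upper bound in Theorem 2.2 is attained by using (1) when $n^{-1/k_+}\le M^{1-h}$ and (2) otherwise.

## 3. A cyclic phase of order $K^h$

Take equal proportions. Choose $h$ disjoint groups of blocks, identifying the $l$th with $\mathbb Z/p_l\mathbb Z$, where $p_1\cdots p_h=N$. On a tuple containing one block $a_l$ from each group, put
$$
U_\phi=\cos\Big(\phi+2\pi\sum_{l=1}^h\frac{a_l}{p_l}\Big).
$$
Set $U_\phi=0$ on all other tuples. For $0\le v\le1/2$, let $B_{v,\phi}=(1+vU_\phi)/2$, with network law $P^M_{v,\phi}$.

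Like the family in [19], this one is degree-balanced, and $\phi$ is unidentified at $v=0$. Put $\phi_1=\pi/(2N)$.

**Proposition 3.1 (Contact uniformly in the network size).**

1. $|\tau(B_{v,0})-\tau(B_{v,\phi_1})|\gtrsim v$.
2. $D_{\mathrm{KL}}(P^M_{v,0}\Vert P^M_{v,\phi_1})\le C_Mv^{2N}$.
3. If $v^2M^{h-1}\le4^{-h}$, then $d_{\mathrm{TV}}(P^M_{v,0},P^M_{v,\phi_1})\lesssim v^{2N/3}$.

A motif can detect $\phi$ only if it has at least $N$ edges and sufficiently many vertices of high degree. The second requirement makes the last bound independent of $M$.

## 4. Uniform recovery from moments

Let $G,G':[K]^h\to[0,1]^3$ be arrays, not necessarily symmetric. Three coordinates are used in our application, but their number plays no role in the proof. Let $Z,Z'\in[K]^K$ have independent entries with laws $w,w'$, both bounded below by $w_0$. Define
$$
\Delta=\max_f|\mathbb Ef(G\circ Z)-\mathbb Ef(G'\circ Z')|,
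$$
where $f$ ranges over monomials of degree at most $D$ in the array coordinates.

**Theorem 4.1 (Moment comparison for relabelled arrays).** Uniformly in $G,G',w,w'$,
$$
\min_{y\in[K]^K}\|G-G'\circ y\|_\infty^D\lesssim\Delta .
$$

The proof has two parts. Index the array coordinates by $e=(k;i_1,\ldots,i_h)\in[3]\times[K]^h$, and call $\{i_1,\ldots,i_h\}$ the *support* of $e$. Permutations of $[K]$ act on the indices $i_1,\ldots,i_h$.

**Lemma 4.2 (Degree bound).** Let $\mathfrak A$ be a finite-dimensional commutative graded real algebra with $1\ne0$, containing elements $u_e$ of degree one. Assume the following.

- **(S) Symmetry.** The symmetric group of $[K]$ acts by automorphisms, with $\sigma u_e=u_{\sigma e}$.
- **(R) Rank.** For every $I\subseteq[K]$, the monomials in variables supported in $I$ span a space of dimension at most $2K^{|I|}$.

Then every monomial in the $u_e$ of degree greater than $D$ is zero.

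Counting with (R) alone gives a bound of order $K^{h+1}$. Symmetry saves almost a full factor $K$.

For the second part, let $\mathcal O=\mathbb R[[t]]$ and suppose that $G,G'$ take values in $\mathcal O^3$. Let $\mathcal Y$ be the disjoint union of two copies of $[K]^K$. Put $g(y)=G\circ y$ on the first copy and $g(y)=G'\circ y$ on the second.

**Proposition 4.3 (Interpolation across scales).** For every integer $b\ge0$ and every $y^*\in\mathcal Y$, there is a polynomial $P$ of degree at most $D$, with coefficients in $\mathcal O$, such that
$$
P\{g(y)\}=t^{Db}\,\mathbf 1\{g(y)\equiv g(y^*)\bmod t^{b+1}\},\qquad y\in\mathcal Y .
$$

Each power of $t$ gained in resolution costs a factor $t^D$, whatever the pattern of collisions. The identity is exact, so no error from a coarse scale is amplified at a finer one.

## 5. Discussion

The results determine the identification order of the full block model up to a factor $C_h\log^3K$. They also locate, on the same scale of accuracy, the point at which replication begins to improve the rate. Both are worst-case statements, and separated models can be estimated much faster.

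We have not removed the logarithmic factor or determined a leading risk constant. The constants obtained by curve selection are not explicit. For ordinary graphs, the order for estimating the proportions together with the connection probabilities is only shown to lie between constant multiples of $K^2$ and $K^3$. We make no claim that $M_0$ is minimal or that the estimators are computationally efficient.

# Supplement

## Guide to the supplement

| Result | Proof |
|---|---|
| Lemma 4.2 | S1 |
| Proposition 4.3 and Theorem 4.1 | S2 |
| Theorem 2.1 | S3 |
| Proposition 3.1, Theorem 2.2 and Corollary 2.3 | S4 |
| Theorem 2.4 | S5 |

## S1. Proof of Lemma 4.2

Divisibility refers to formal monomials, and vanishing refers to their images in $\mathfrak A$. Let $r$ be the largest degree of a nonzero monomial. Call a monomial *live* if it divides a nonzero monomial of degree $r$. Thus a monomial of degree $r$ vanishes whenever one of its divisors is not live.

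Put $\kappa=2K^{h-1}$. Nonzero powers of a variable have different degrees and are independent. By (R), a variable $u$ with $u^\kappa\ne0$ therefore has support of size exactly $h$.

**Step 1: construction of a monomial of degree $r$.** Start with $\mu=1$ and keep $\mu$ live throughout. A variable $u$ is *closed* if $\mu u$ is not live; it then stays closed. To *close* $u$, multiply $\mu$ by the largest power of $u$ that keeps it live. We disregard closing steps with exponent zero.

Perform stages $i=1,\ldots,K$. Stage $i$ starts with $J_i=\varnothing$ and makes two passes through the variables whose support contains $i$.

- In the first pass, skip $u$ if its support lies in $J_i$. Otherwise, if $\mu u^\kappa$ is live, *mark* $u$: multiply $\mu$ by $u^\kappa$ and add its support to $J_i$. In the remaining case, close $u$; the exponent is then less than $\kappa$.
- In the second pass, close each of these variables in turn.

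The first pass has the following consequence.

**(P)** After the first pass of stage $i$, every variable whose support contains $i$ and is not contained in $J_i$ is closed.

At the end all variables are closed. Hence the final monomial, still denoted by $\mu$, is nonzero and has degree $r$.

**Step 2: an independence principle.** Suppose that $u_1,\ldots,u_L$ are distinct variables and $\mu=\mu_1\cdots\mu_{L+1}$. Suppose also that, for each $l\le L$, the power $u_l^{c_l}$ divides $\mu_l$ and $\mu_1\cdots\mu_lu_l$ is not live. We claim that the monomials $u^x=\prod_lu_l^{x_l}$, $0\le x_l\le c_l$, are linearly independent.

Otherwise there is a homogeneous relation among them. Let $x$ be its lexicographically least exponent, and multiply the relation by $\mu/u^x$. Any other exponent $x'$ first differs from $x$ at an index $l$ with $x'_l>x_l$. Its term has degree $r$ and is divisible by $\mu_1\cdots\mu_lu_l$, so it vanishes. The remaining term is a nonzero multiple of $\mu$, a contradiction.

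If $I$ is the union of the supports of the $u_l$, then (R) gives
$$
\prod_l(c_l+1)\le2K^{|I|}. \tag{3}
$$
In particular, if the supports have a common point and every $c_l\ge\kappa$, then $\kappa^L\le2K^{1+(h-1)L}$, that is,
$$
L\le\ell. \tag{4}
$$

**Step 3: marking steps and small closing exponents.** Fix $j\in[K]$. In each stage $i$ with $j\in J_i$, choose a marked variable whose support contains $j$. It is closed by the end of that stage, so the chosen variables are distinct. Cut $\mu$ at the ends of these stages and apply (4). This gives
$$
\#\{i:j\in J_i\}\le\ell. \tag{5}
$$
Every marking step enlarges some $J_i$. There are consequently at most $K\ell$ such steps, and their total degree is at most $2K^h\ell$.

Next consider all closing steps with exponents $1\le c\le\kappa$. Cutting $\mu$ just after each one, (3) gives $\prod(c+1)\le2K^K$. The function $c/\log(c+1)$ is increasing and $\kappa\ge2K$. Their total degree is therefore at most
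$$
\frac{\kappa\log(2K^K)}{\log(\kappa+1)}\le\kappa K=2K^h .
$$

**Step 4: large closing exponents.** By (4), each stage contains at most $\ell$ closing exponents greater than $\kappa$. For each stage containing one, let $\beta_i$ be the largest. Arrange these numbers as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$. We show that
$$
q\,\beta_{(q)}\le2\mathrm e\,(2h\ell+1)K^h. \tag{6}
$$

Take the $q$ stages with largest $\beta_i$, and put $b=\beta_{(q)}$. In each of them, choose a variable with closing exponent $\beta_i$, and let $S_i$ be its support. This variable is closed in the second pass. Hence $i\in S_i\subseteq J_i$ by (P), and $|S_i|=h$.

Join distinct stages $i,i'$ if $S_i\cap J_{i'}$ or $S_{i'}\cap J_i$ is nonempty. By (5), this graph has at most $h\ell q$ edges. Turán's theorem gives an independent set $i_1<\cdots<i_L$ with
$$
L\ge q/(2h\ell+1).
$$
Let $u_l$ be the variable chosen in stage $i_l$. The supports of the $u_l$ are disjoint. Choose $j_l\in S_{i_l}\setminus\{i_l\}$, and let $\Sigma$ be the group of permutations of $\{j_1,\ldots,j_L\}$ fixing all other points.

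We claim that the $L!\,b^L$ monomials
$$
\sigma(u^x),\qquad\sigma\in\Sigma,\quad x\in[b]^L,
$$
are linearly independent. In a nontrivial homogeneous relation, choose a term whose $x$ is lexicographically least. By (S), we may apply a permutation to the relation so that this term has $\sigma=\mathrm{id}$. Multiply by $\mu/u^x$.

Consider any other term $\sigma(u^{x'})$, and let $l$ be the first index with $(\sigma j_l,x'_l)\ne(j_l,x_l)$. Let $\mu^-$ be the monomial constructed just before the closing step of $u_l$. The factors at earlier indices are restored exactly, so the multiplied term is divisible by
$$
\mu^-\,u_l^{\beta_{i_l}-x_l}(\sigma u_l)^{x'_l}.
$$
There are two cases.

- If $\sigma j_l=j_l$, then $\sigma u_l=u_l$ and $x'_l>x_l$. The displayed monomial is not live, by maximality of the closing exponent.
- If $\sigma j_l\ne j_l$, the support of $\sigma u_l$ contains both $i_l$ and the point $\sigma j_l\notin J_{i_l}$. By (P), $\mu^-\,\sigma u_l$ is not live. Since $x'_l\ge1$, neither is the displayed monomial.

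Thus all terms except a nonzero multiple of $\mu$ vanish, which proves the claim.

These monomials are supported on $hL$ points, so $L!\,b^L\le2K^{hL}$. Since $L!\ge(L/\mathrm e)^L$, we obtain $Lb\le2\mathrm eK^h$, and (6) follows.

**Step 5: summation.** Since $\sum_{q\le K}q^{-1}\le\ell$, Steps 3 and 4 give
$$
r\le2K^h\ell+2K^h+2\mathrm e(2h\ell+1)K^h\ell^2\le16hK^h\ell^3 .
$$
As $r$ is an integer, $r\le D$. ∎

## S2. Proofs of Proposition 4.3 and Theorem 4.1

### S2.1 Proof of Proposition 4.3

For $b\ge0$, write each coordinate function on $\mathcal Y$ as
$$
g_e=[g_e]_b+t^bz_{e,b},
$$
where $[\,\cdot\,]_b$ retains the terms of degree less than $b$ in $t$. Let $\mathcal A_b$ be the $\mathcal O$-algebra of functions $\mathcal Y\to\mathcal O$ generated by the $z_{e,b}$ and the indicators $\mathbf 1\{[g_e]_b=c\}$. It is a finitely generated module, being a submodule of $\mathcal O^{\mathcal Y}$.

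Let $\mathcal A_b^{(k)}$ be the $\mathcal O$-span of products of such indicators with monomials of degree at most $k$ in the $z_{e,b}$. In particular, $\mathcal A_0^{(k)}$ consists of the polynomials in $g$ of degree at most $k$.

**Step 1: $\mathcal A_b=\mathcal A_b^{(D)}$.** The images of the $\mathcal A_b^{(k)}$ filter the nonzero finite-dimensional real algebra $\mathcal A_b/t\mathcal A_b$. Let $\mathfrak A$ be the associated graded algebra, and let $u_e$ be the degree-one class of $z_{e,b}$. Permuting the coordinates of $y$ preserves the filtration and gives (S).

To verify (R), take monomials supported in $I$ that are independent in $\mathfrak A$. The corresponding monomials in the $z_{e,b}$ are independent modulo $t\mathcal A_b$, because the top-degree part of a relation would give a relation in $\mathfrak A$. They are then independent over $\mathcal O$: divide any relation by the largest power of $t$ common to its coefficients, and reduce modulo $t\mathcal A_b$.

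These functions depend only on the copy of $[K]^K$ and on $(y_i)_{i\in I}$. They lie in a free module of rank $2K^{|I|}$, which proves (R).

The degree-$k$ part of $\mathfrak A$ is spanned by degree-zero elements times degree-$k$ monomials. By Lemma 4.2, it vanishes for $k>D$. Hence $\mathcal A_b=\mathcal A_b^{(D)}+t\mathcal A_b$, and Nakayama's lemma gives the assertion.

**Step 2: the indicators of level $b+1$ lie in $\mathcal A_b$.** Let $\gamma_e(y)\in\mathbb R$ be the constant term of $z_{e,b}(y)$, and fix $c\in\mathbb R$. Let $f_1(X)$ be the product of $X-\zeta$ over the values $\zeta$ of $z_{e,b}$ with constant term $c$. Let $f_0(X)$ be the product over its other values.

The resultant of $f_0$ and $f_1$ is a unit of $\mathcal O$. Thus $\alpha_0f_0+\alpha_1f_1=1$ for some $\alpha_0,\alpha_1\in\mathcal O[X]$, and
$$
\mathbf 1\{\gamma_e=c\}=(\alpha_0f_0)(z_{e,b})\in\mathcal A_b .
$$
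Every indicator of level $b+1$ is a product of one of these with an indicator of level $b$.

**Step 3: iteration.** Step 2 also gives $\gamma_e\in\mathcal A_b$, so $tz_{e,b+1}=z_{e,b}-\gamma_e\in\mathcal A_b$. Applying Step 1 at level $b+1$, we obtain
$$
t^D\mathcal A_{b+1}\subseteq\mathcal A_b .
$$
The indicator in the proposition is a product of indicators of level $b+1$, so it belongs to $\mathcal A_b$. Finally, $t^{Db}\mathcal A_b\subseteq\mathcal A_0=\mathcal A_0^{(D)}$. ∎

### S2.2 Proof of Theorem 4.1

We use the curve selection lemma [4, Proposition 8.1.13]. It states that, for a point in the closure of a semialgebraic set, there is a real analytic curve through that point at $t=0$ which lies in the set for all small $t>0$.

Put $\delta=\min_y\|G-G'\circ y\|_\infty$. Both $\delta$ and $\Delta$ are continuous semialgebraic functions on the compact set of quadruples $(G,G',w,w')$. If the theorem fails, the set defined by $s>0$ and $\Delta<s\delta^D$ has a closure point with $s=0$. There is then an analytic curve of quadruples along which
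$$
\delta>0,\qquad\Delta=o(\delta^D)\qquad(t\downarrow0).
$$

Regard the coordinates of this curve as elements of $\mathcal O$. For some integer $b\ge0$ we have $\delta\asymp t^b$, and no $y$ satisfies $G'\circ y\equiv G\bmod t^{b+1}$. Apply Proposition 4.3 with $y^*$ the identity map in the first copy. In $\mathcal O$,
$$
\mathbb EP(G\circ Z)-\mathbb EP(G'\circ Z')
=t^{Db}\sum_{y:\ G\circ y\equiv G\bmod t^{b+1}}\ \prod_{i=1}^Kw_{y_i}.
$$
The sum on the right has constant term at least $w_0^K$. The left side is an $\mathcal O$-linear combination of the moment differences defining $\Delta$. One of these differences therefore vanishes to order at most $Db$.

That difference is a convergent series. Hence $\Delta\ge ct^{Db}$ for some $c>0$ and all small $t>0$, a contradiction. ∎

## S3. Proof of Theorem 2.1

A binary edge supplies only the first power of its connection probability. We therefore pass to arrays whose moments are all motif densities, and recover $B$ from them.

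**Step 1: observable arrays.** Let $B_\flat$ be the $K\times K^{h-1}$ unfolding of $B$, and let $W=\operatorname{diag}(w)$. Define
$$
S=B_\flat W^{\otimes(h-1)}B_\flat^\top,\qquad T=SW,\qquad Q=TS,\qquad\widetilde Q=TQ,\qquad H=T^{\otimes h}B .
$$
Put
$$
G(a_1,\ldots,a_h)=\big(Q(a_1,a_2),\ \widetilde Q(a_1,a_2),\ H(a_1,\ldots,a_h)\big)\in[0,1]^3 .
$$

A *link* between distinct vertices $i,j$ consists of the edges $\{i\}\cup V$ and $\{j\}\cup V$, where $V$ is a set of $h-1$ new vertices. Given the endpoint labels, the link is present with probability $S(Z_i,Z_j)$.

The arrays $Q$ and $\widetilde Q$ correspond to chains of two and three links through new intermediate vertices. The array $H$ corresponds to links from the $h$ roots to $h$ new vertices that themselves form an edge. Each construction uses at most $2h^2$ new vertices. None repeats an edge, even when roots coincide.

Use separate new vertices for each factor of a monomial. Every moment of $G\circ Z$ of degree at most $D$ is then a motif density on at most $M_0$ vertices. Applying Theorem 4.1 in both directions gives maps $f,f':[K]\to[K]$ with
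$$
\|G-G'\circ f\|_\infty,\ \|G'-G\circ f'\|_\infty\ \le\ \eta,
\qquad \eta=C\|\Psi(\xi)-\Psi(\xi')\|_2^{1/D}. \tag{7}
$$
We may assume $\eta\le1$.

**Step 2: a correspondence.** Join two values of $G$ or $G'$ if their sup-distance is at most $\eta$, and use the connected components as colours. Values of one colour differ by at most $2K^h\eta$, and both $f$ and $f'$ preserve colours.

Within either array, call two blocks *twins* if replacing one by the other, in any one position of any tuple, preserves the colour. This is an equivalence relation, and colours depend only on twin classes.

The maps $f$ and $f'$ send non-twins to non-twins. The two arrays therefore have equally many twin classes, and the image of $f$ meets every class. Thus
$$
R=\{(a,a'):a'\text{ is a twin of }f(a)\}
$$
is a correspondence on which $G$ and $G'$ agree to within $O(\eta)$.

Reindex both models by $R$, dividing the mass of each block equally among its copies. This copies the values of $G$ and $G'$, and all proportions remain at least $w_0/K$. We may now assume that the models share an index set and that $\|G-G'\|_\infty\lesssim\eta$.

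**Step 3: recovery of $B$.** Since $Q=SWS$, every vector $x$ of bounded norm satisfies
$$
\|x^\top B_\flat\|_2^2\lesssim x^\top Sx\lesssim\|Sx\|_2\lesssim(x^\top Qx)^{1/2}.
$$
The same holds for the second model, so
$$
\|x^\top B_\flat\|_2+\|x^\top B'_\flat\|_2\lesssim(x^\top Qx+\eta)^{1/4}. \tag{8}
$$
Also,
$$
(T-T')Q=\widetilde Q-\widetilde Q'+T'(Q'-Q)=O(\eta).
$$
Applying (8) to the rows of $T-T'$ gives $(T-T')B'_\flat=O(\eta^{1/4})$.

Replace $T'$ by $T$ in $H'$, one mode at a time, using the symmetry of $B'$. With $E=B-B'$, this yields
$$
T^{\otimes h}E=O(\eta^{1/4}). \tag{9}
$$

Let $o_j$ be orthonormal eigenvectors of $W^{1/2}SW^{1/2}$, with eigenvalues $\lambda_j\ge0$, and put $x_j=W^{1/2}o_j$. Then $x_j^\top T=\lambda_jx_j^\top$ and $x_j^\top Qx_j=\lambda_j^2$. Choose $j_1,\ldots,j_h$ to maximize
$$
\varepsilon=|\langle x_{j_1}\otimes\cdots\otimes x_{j_h},E\rangle|,
$$
so that $\varepsilon\asymp\|E\|_\infty$. Equations (8) and (9) give
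$$
\varepsilon^4\lesssim\lambda_{j_l}^2+\eta\quad(l=1,\ldots,h),
\qquad
\varepsilon\prod_{l=1}^h\lambda_{j_l}\lesssim\eta^{1/4}.
$$
Either $\varepsilon^4\lesssim\eta$, or every $\lambda_{j_l}\gtrsim\varepsilon^2$ and hence $\varepsilon^{2h+1}\lesssim\eta^{1/4}$. In both cases
$$
\operatorname{dis}(R)\lesssim\eta^{1/(8h+4)}.
$$
Together with (7), this proves the theorem. ∎

## S4. Proofs of Proposition 3.1, Theorem 2.2 and Corollary 2.3

### S4.1 Proof of Proposition 3.1

**Target separation.** By the Chinese remainder theorem, the values of $U_\phi$ are zero and $\cos(\phi+2\pi j/N)$, $0\le j<N$. At $\phi=0$, their range is $2$ for even $N$ and $2\cos^2\phi_1$ for odd $N$. At $\phi=\phi_1$, it is $2\cos\phi_1$. This proves part 1.

**Likelihood expansion.** Let $P_0$ make all edges independent with probability $1/2$, and put $s_F=\prod_{e\in F}(2A_e-1)$. The $s_F$ are orthonormal under $P_0$, and
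$$
L_\phi:=\frac{dP^M_{v,\phi}}{dP_0}=\sum_Fv^{|F|}\psi_F(\phi)\,s_F,
\qquad
\psi_F(\phi)=\mathbb E\prod_{e\in F}U_\phi(Z_e).
$$
Call $F$ *informative* if $\psi_F$ is nonconstant. Since $|\psi_F|\le1$,
$$
\|L_0-L_{\phi_1}\|_{L^2(P_0)}^2\le4\sum_{F\text{ informative}}v^{2|F|}. \tag{10}
$$

**Informative motifs.** Condition on the groups containing the labels of the vertices covered by $F$, and let $V_l$ be the set of these vertices in group $l$. A nonzero contribution requires every edge to meet each $V_l$ exactly once.

Expand each cosine into two exponentials, indexed by a sign $\epsilon_e$. Put
$$
q_i=\sum_{e\ni i}\epsilon_e,\qquad q=\sum_{e\in F}\epsilon_e .
$$
Averaging over the residues annihilates the term unless $p_l$ divides $q_i$ for every $l$ and every $i\in V_l$. A surviving term is a multiple of $\exp(\mathrm iq\phi)$.

Since $q=\sum_{i\in V_l}q_i$ for every $l$, the integer $N$ divides $q$. An informative motif thus has a surviving term with $|q|\ge N$. In particular, $|F|\ge N$.

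For $v\le1/2$ we have $L_{\phi_1}\ge2^{-\binom Mh}$. Bounding Kullback–Leibler divergence by chi-square divergence and using (10) proves part 2.

Fix a surviving term with $|q|\ge N$. If $q_i=0$, the degree of the covered vertex $i$ is even and at least two. Otherwise $\deg(i)\ge|q_i|\ge6$. In both cases $\deg(i)/2-1\ge|q_i|/3$. If $F$ covers $j$ vertices, summation gives $h|F|/2-j\ge hN/3$, that is,
$$
|F|\ge\frac{2j}h+\frac{2N}3. \tag{11}
$$

**Summation uniformly in $M$.** Suppose that $v^2M^{h-1}\le4^{-h}$. For $j\le M$,
$$
v^2j^{h-1}\le1,\qquad(v^2j^{h-1})^{2/h}\le\frac j{16M}.
$$
There are at most $(\mathrm eM/j)^j$ vertex sets of size $j$. On each of them,
$$
\sum_Fj^{-(h-1)|F|}\le(1+j^{1-h})^{j^h}\le\mathrm e^j .
$$
Write $v^{2|F|}=(v^2j^{h-1})^{|F|}j^{-(h-1)|F|}$ and apply (11). The right side of (10) is at most
$$
4\sum_{j\ge1}\Big(\frac{\mathrm e^2}{16}\Big)^j(v^2j^{h-1})^{2N/3}\lesssim v^{4N/3}.
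$$
Cauchy–Schwarz gives part 3. ∎

### S4.2 Proof of Theorem 2.2

**Lower bounds.** Take $v=c\min\{M^{(1-h)/2},n^{-3/(2N)}\}$ with $c$ small. Proposition 3.1(3) and subadditivity bound the total variation distance between the two $n$-sample laws by $1/2$. Le Cam's two-point inequality and Proposition 3.1(1) give $\mathcal R^\tau_{n,M}\gtrsim v^2$.

For fixed $M$, take $v=c_Mn^{-1/(2N)}$ and use Proposition 3.1(2) with Pinsker's inequality. The inequality $\mathcal R^\tau_{n,M}\le4\mathcal R_{n,M}$ follows by taking $\widehat\tau=\tau(\widehat B)$.

**The motif estimator.** The minimizer in (1) satisfies
$$
\|\Psi(\widehat\xi)-\Psi(\xi)\|_2\le2\|\widehat\Psi_n-\Psi(\xi)\|_2 ,
$$
and the right side has second moment $O(n^{-1})$. Theorem 2.1 and Jensen's inequality give $\mathbb E\,\mathsf d(\widehat B,B)^2\lesssim n^{-1/k_+}$. Measurability is automatic because the sample space is finite.

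**The single-network estimator.** Since $\mathsf d\le1$, it suffices to consider large $M$. Given $Z$, each sum defining $\|A-B\circ Z\|_\square$ has at most $M^h$ independent centred terms, each bounded by $h!$. Hoeffding's inequality and a union bound over $2^{hM}$ choices of sets give
$$
\mathbb E\|A-B\circ Z\|_\square^2\lesssim M^{h+1}.
$$
Also $\mathbb P(Z\notin\mathcal Z)\le K\mathrm e^{-cM}$.

On $\{Z\in\mathcal Z\}$, let $R$ consist of the pairs $(a,a')$ for which at least $w_0M/(2K)$ vertices have $(Z_i,\widetilde z_i)=(a,a')$. By the pigeonhole principle, $R$ is a correspondence. Testing the cut norm on these vertex sets gives
$$
M^h\operatorname{dis}(R)\lesssim\|\widetilde B\circ\widetilde z-B\circ Z\|_\square\le2\|A-B\circ Z\|_\square .
$$
Hence $\mathbb E\,\mathsf d(\widetilde B,B)^2\lesssim M^{1-h}$. ∎

### S4.3 Proof of Corollary 2.3

Proposition 3.1 gives $k_{\mathrm C}\ge N$, and Theorem 2.1 gives $k_{\mathrm I}\le k_+$. By [19, Theorem 2.5], $k_{\mathrm C}\le k_{\mathrm I}$ whenever $\Psi$ is the mean of a feature with uniformly bounded variance, as it is here. Part 2 follows by comparing the two terms in each minimum in Theorem 2.2. ∎

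## S5. Proof of Theorem 2.4

The lower bound follows from $\mathsf d\le\overline{\mathsf d}$. For the upper bound, retain the notation of S3 and put
$$
\varrho(a,b)=Q(a,a)+Q(b,b)-2Q(a,b)=\sum_cw_c\{S(a,c)-S(b,c)\}^2\in[0,1].
$$
Let $\nu_a$ be the law of $\varrho(a,b)$ when $b\sim w$, and let $m(a)$ be the vector of its first $2K-1$ moments.

**Step 1: adding the vertex moments.** Let $\overline\Delta$ be the largest moment difference over products of a monomial of degree at most $D$ in $G\circ Z$ and a monomial of degree at most $2K^2$ in $m(Z_1),\ldots,m(Z_K)$. By the construction in S3, these moments are fixed linear combinations of motif densities on at most $C_h\bar k$ vertices. We claim that
$$
\bar\delta:=\min_y\max\big\{\|G-G'\circ y\|_\infty,\ \|m-m'\circ y\|_\infty^{1/(2K)}\big\}
\quad\text{satisfies}\quad
\bar\delta^{\,D+4K^3}\lesssim\overline\Delta. \tag{12}
$$

As in S2.2, it suffices to prove this along an analytic curve with $\bar\delta\asymp t^\theta$. Take $P$ from Proposition 4.3, with $b=\lfloor\theta\rfloor$ and $y^*$ the identity in the first copy.

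Consider the pairs $(i,a)$ for which $m(i)-m'(a)$ vanishes to order at most $2K\theta$. For each such pair, multiply $P$ by the squared Euclidean distance from the moment vector of the $i$th label to $m'(a)$.

By the definition of $\bar\delta$, this product vanishes on the second copy. On the first copy it is nonnegative for small $t>0$, and at the identity it vanishes to order at most $(D+4K^3)\theta$. Taking expectations as in S2.2 proves (12).

**Step 2: matching the proportions.** Put $\eta=C\overline\Delta^{1/(D+4K^3)}$. We may assume $0<\eta\le1$; the case $\overline\Delta=0$ follows by letting $\eta\downarrow0$. Apply (12) in both directions and construct $R$ from the resulting maps as in S3.

By [18, Proposition 1], two laws on $[-1,1]$ with at most $K$ atoms, whose first $2K-1$ moments agree to within $\epsilon$, have Wasserstein distance $O(K\epsilon^{1/(2K-1)})$. Hence $W_1(\nu_a,\nu'_{f(a)})\lesssim\eta$.

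After reindexing by $R$, we also have $\|\varrho-\varrho'\|_\infty\lesssim\eta$. Thus, for each $x\in R$, the laws of $\varrho(x,\cdot)$ under $w$ and $w'$ are within $O(\eta)$ in $W_1$.

The pseudometric $\sqrt\varrho$ takes at most $K^2$ values. There is therefore an $s\asymp\eta^{1/4}$ such that none lies in $(s,2s]$, and then $\sqrt\varrho\le s$ is an equivalence relation. The indicator of the class of $x$ is an $s^{-2}$-Lipschitz function of $\varrho(x,\cdot)$. Each class consequently has the same mass under $w$ and $w'$, up to $O(\eta^{1/2})$.

By (8), applied to differences of coordinate vectors, moving a block within its class changes $B$ by $O(\eta^{1/8})$. Match blocks lying in the same class, and couple $w,w'$ so that only $O(\eta^{1/2})$ mass joins different classes. Project back to the original index sets. Step 3 of S3 then gives
$$
\overline{\mathsf d}(\xi,\xi')\lesssim\eta^{1/(8h+4)}\lesssim\overline\Delta^{1/\bar k}.
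$$
Estimator (1), with motifs on $C_h\bar k$ vertices, has risk $O(n^{-1/\bar k})$ by the argument in S4.2. ∎
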